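\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}

\title{The Value of Knowing the Deadline\\ in Predicting a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker guesses the state of a stationary Markov chain with $k$ states once per stage, and learns only whether the guess is right. She is paid if her guess at a deadline is right. We compare a deadline that is known far in advance with one that is uniform over a long horizon and is revealed only when it arrives. The largest possible ratio between the two values is $k\exp(-\Theta(\sqrt{\log k}))$. There are chains for which the first value tends to $1$, while the second is at most $k^{-1}\exp(O(\sqrt{\log k\log\log k}))$, barely more than a blind guess yields. This is optimal, up to the constant in the exponent, among all chains whose first value is bounded away from zero. As a consequence, an advance notice of $k^{1-o(1)}$ stages can be necessary.
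\end{abstract}

\noindent\textbf{Subject Classification:} Decision analysis: Theory. Dynamic programming: Markov/Finite State. Search and surveillance.

\section{Introduction}

Information is often collected for a decision whose date is not yet known. A patrol follows a vessel without knowing when it will be ordered to intercept. A crew monitors a system without knowing when a diagnosis will be required. One might expect the date to matter little in a stationary environment. If the target can be located on any day that is named in advance, should some routine not keep it located on a fair share of all days?

We show that the answer is negative, and determine how badly the intuition fails. The observations that preserve knowledge over a long period may differ from those that turn it into an exact prediction. A decision maker who knows the date can switch from the former to the latter at the right moment. One who must always be ready cannot.

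\paragraph{The model.}
We use the model of Shaiderman and Solan \cite{SS}, with their matching utility. Let $\{X_j\}$ be a Markov chain on a set $K$ of $k$ states, with transition matrix $M$. Throughout the paper the chain is \emph{stationary}: it starts from an invariant distribution $\pi$. At stage $j$ the decision maker, who knows $\pi$ and $M$, takes an action $\xi_j\in K$ based on her earlier signals. She then receives the signal $\one\{X_j=\xi_j\}$. A positive signal is called a \emph{hit}.

Let $v_n$ be the maximal probability of a hit at stage $n$. By \cite[Theorem 1]{SS}, the sequence $v_n$ is non-decreasing, and its limit $v_\infty$ satisfies
\begin{equation}\label{eq:SS}
0\le v_\infty-v_n\le (1-1/k)^{n-1}.
\end{equation}
Thus $v_\infty$ is the value when the deadline is known far in advance.

\paragraph{The object we are interested in.}
Let the deadline $\theta$ be uniform on $\{1,\dots,n\}$ and independent of the chain. With \emph{notice} $w\ge1$, it is announced just before stage $\max(1,\theta-w+1)$, so that only the last $w$ actions can be tailored to it. With notice $w=0$ it is never announced. Let $s_{w,n}$ be the maximal probability of a hit at stage $\theta$, and set
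\[
s_w:=\limsup_{n\to\infty}s_{w,n}.
\]
The number $s_0$ is the best long-run frequency of hits. The number $s_1$ is the value to a decision maker who gathers information as she likes and must predict the state on demand. We ask how much larger $v_\infty$ can be than $s_w$.

\paragraph{Main Results.}
A blind guess succeeds with probability $1/k$, so $v_\infty/s_w\le k$. Theorem \ref{Thm1} shows that, for every fixed notice, the worst case of this ratio is $k\exp(-\Theta(\sqrt{\log k}))$. The trivial bound therefore has the right power of $k$, yet it can be improved by more than any power of $\log k$.

Theorem \ref{Thm2} concerns chains that are predictable, in the sense that $v_\infty\ge p$ for a fixed $p\in(0,1)$. Over these chains the infima of $s_0$ and of $s_1$ are both $k^{-1}\exp(\Theta(\sqrt{\log k\log\log k}))$. The extremal examples in both theorems can be taken with all transition probabilities positive.

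\paragraph{Managerial Insights.}
By \eqref{eq:SS}, a notice of order $k$ stages brings the value close to $v_\infty$ even if nothing is observed before the announcement. Our results show that routine monitoring cannot, in general, shorten this lead time by any fixed power of $k$. They also show that near-perfect performance in scheduled tests certifies very little about readiness on an unannounced day.

\paragraph{Related Literature.}
The closest work is \cite{SS}, which introduced $v_\infty$ and studied the dependence of the value on a known horizon. We borrow two ideas from it: guessing at random until the first hit, and comparing with a decision maker who is told an earlier state. Finding a Markovian target at a specified time is one of the objectives in the surveillance model of Tierney and Kadane \cite{TK}, who derive optimality conditions and algorithms. Long-run average criteria under partial observation are studied by Rosenberg, Solan, and Vieille \cite{RSV}. We know of no earlier comparison between the two criteria in the present model.

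In some other settings an unknown deadline is cheap. For a motionless target and a regular detection function, a single search plan is optimal at all horizons (Stone \cite{Stone}). An algorithm that needs its running time in advance can be made interruptible at a cost of a factor of four in time (Russell and Zilberstein \cite{RZ}). In those settings, what has been learned does not expire.

Our proofs use several classical tools: Kakutani's induced transformation \cite{Kakutani}, Kac's return-time argument \cite{Kac}, and the energy-increment argument behind the regularity lemma (see Tao \cite{Tao}). The exponent $\sqrt{\log k}$ comes from balancing a base against a number of digits, as in Behrend \cite{Behrend}.

\paragraph{Organization of the Paper.}
Section \ref{Sec:Main} states the results. Section \ref{Sec:Informed} sets up the auxiliary problems used in the proofs, which are given in Section \ref{Sec:Proofs}. Section \ref{Sec:Disc} lists open problems. Two routine arguments are left to the Appendix.

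\paragraph{Notations.}
Intervals of stages consist of integers. We write $E[Y;H]$ for $E[Y\one_H]$. Logarithms without a subscript are natural.

\section{Main Results}\label{Sec:Main}

\subsection{The Deadline Premium}

We begin with elementary relations between the values.

\begin{proposition}\label{Prop:basic}
For every stationary chain and every $w\ge1$,
\[
1/k\le s_0\le s_1\le s_w\le v_\infty\qquad\text{and}\qquad v_w\le s_w\le w\,s_1 .
\]
\end{proposition}

\begin{definition}
The \emph{deadline premium} $\rho_w(k)$ is the supremum of $v_\infty/s_w$ over all stationary Markov chains with $k$ states.
\end{definition}

\begin{theorem}\label{Thm1}
There are absolute constants $c,C>0$ such that, for all sufficiently large $k$ and all $w\ge0$,
\[
\frac{k}{w+1}\,e^{-C\sqrt{\log k}}\ \le\ \rho_w(k)\ \le\ k\,e^{-c\sqrt{\log k}} .
\]
\end{theorem}

A large ratio would be of limited concern if it arose only between two tiny probabilities. The next result shows that nearly the same ratio occurs when $v_\infty$ is close to $1$, and identifies the order of the correction.

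\begin{theorem}\label{Thm2}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(a)] Let $p\in(0,1]$, and let $k$ be sufficiently large in terms of $p$. Every stationary chain with $k$ states and $v_\infty\ge p$ satisfies
\[
s_0\ge \frac1k\,e^{c\sqrt{\log k\log\log k}} .
\]
\item[(b)] For all sufficiently large $k$ there is a stationary chain with $k$ states and positive transition probabilities such that
\[
v_\infty\ge1-\frac1{\log k}\qquad\text{and}\qquad s_1\le\frac1k\,e^{C\sqrt{\log k\log\log k}} .
\]
\end{itemize}
\end{theorem}

Together with Proposition \ref{Prop:basic} and \eqref{eq:SS}, this determines the notice needed in the worst case up to a factor $k^{o(1)}$.

\begin{corollary}
Let $\eps\in(0,1)$. For every stationary chain, $s_w\ge v_\infty-\eps$ whenever $w\ge1+k\log(1/\eps)$. For the chains of Theorem \ref{Thm2}(b), $s_w\ge1/2$ requires $w\ge\frac k2e^{-C\sqrt{\log k\log\log k}}$.
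\end{corollary}

\subsection{The Two Underlying Estimates}

Both theorems follow from one construction and one general inequality.

\begin{proposition}\label{Prop:construction}
Let $D\ge2$ be an integer, let $B\ge256$ be a power of $4$, and let $R=2^r$ be a power of $2$ with $R\ge16BD\log R$. For every $k\ge R^{D+4}$ there is a stationary chain with $k$ states and positive transition probabilities such that
\begin{equation}\label{eq:construction}
v_\infty\ge\Big(1-\frac8{\sqrt B}\Big)^{D}\Big(1-\frac{4r}R\Big)
\qquad\text{and}\qquad s_1\le(4B)^DR^{3-D}.
\end{equation}
\end{proposition}

The chain is a small perturbation of the following one.

\begin{example}[Nested keys]\label{Ex}
There are $D$ \emph{keys} $x_1,\dots,x_D\in\{0,1\}^r$. Write $x_{>d}=(x_{d+1},\dots,x_D)$, and let $\bar x_d$ be $x_d$ without its last $\log_2B$ bits, so that $\bar x_d$ has $R/B$ possible values. Time is divided into \emph{rounds} of $R$ steps. Each round proceeds as follows, all draws being independent.
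\begin{itemize}
\item A \emph{level} $d\in\{1,\dots,D\}$ is drawn with probability $\lambda_d=\lambda_1R^{1-d}$. The normalization gives $1-1/R\le\lambda_1\le1$. The \emph{label} of the round is $L=(d,x_{>d},\bar x_d)$.
\item A \emph{word} $z\in\{0,1\}^{3r}$ is drawn uniformly. At step $j=1,\dots,R$ of the round, the state is $(L,\,j,\,z_1\cdots z_{\min(j,3r)})$.
\item When the round ends, $x_d$ is replaced by the last $r$ bits of $z$, and $x_1,\dots,x_{d-1}$ are redrawn uniformly.
\end{itemize}
The last state of a round determines the new keys $x_d,\dots,x_D$, and the other new keys are independent of the past. Hence the states form a Markov chain. It is irreducible, because a round of level $D$ redraws all keys. There are at most $R^D$ labels, and so at most $R^{D+4}$ states.

Here is the intuition. In one round the decision maker can watch a single label fully. If she knows $x_d,\dots,x_D$, watching the current label of level $d$ lets her follow every change of $x_d$. To learn $x_{d-1}$ she must look away. Learning it takes about $R^{d-1}/B$ rounds, while $x_d$ survives for about $R^{d-1}$ rounds. With a known deadline she can therefore descend from level $D$ to level $1$ and arrive just in time. Without one, each acquisition of $x_d$ costs about $R^d/B$ rounds of attention and buys only about $R^{d-1}$ rounds at lower levels. The useful share of her attention thus shrinks by a factor of order $B/R$ per level.
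\end{example}

The converse says that some gain per level is unavoidable, whatever the chain.

\begin{proposition}\label{Prop:tracking}
Let $B,D\ge2$ be integers. Every stationary chain with $k\ge B^{100D^2}$ states satisfies
\[
k\,s_0\ \ge\ e^{-22}\,B^{D-1}\,v_\infty^{\,3B+1}.
\]
\end{proposition}

The idea is that if hits are rare, a short pause in a long strategy seldom changes any signal. The pause can then be used to serve other deadlines. Nesting pauses at $D$ time scales serves about $B^{D-1}$ deadlines. The main difficulty is to keep the exponent of $v_\infty$ independent of $D$.

\section{An Informed Decision Maker Approach}\label{Sec:Informed}

\subsection{Informed Strategies}

Extend the stationary chain to all times $j\in\mathbb Z$, and let $\F_u$ be the $\sigma$-field generated by $\{X_j:j\le u\}$. If $Y$ is a function of the trajectory, $Y(n)$ denotes the same function of the shifted trajectory $(X_{j+n})_{j\in\mathbb Z}$.

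A strategy is \emph{informed at $u$} if it acts from stage $u+1$ on and may use $\F_u$ as well as its own signals. It is \emph{idle} at a stage if it takes no action there and receives no signal. By the Markov property, for a payoff that depends on finitely many stages after $u$, there is an optimal informed strategy that uses $\F_u$ only through $X_u$. Note that a hit at stage $u$ reveals $X_u$.

We use three values of a decision maker who is informed at $0$.
\begin{itemize}
\item $\Phi_n$ is her maximal probability of a hit at stage $n$.
\item $\Psi_n$ is her maximal expected number of correct forecasts in stages $1,\dots,n$. Here, along with each action, she makes a separate \emph{forecast} of the current state, on which she receives no feedback.
\item $F$ is her maximal expected number of hits in stages $1,\dots,k$.
\end{itemize}

\subsection{Tasks and Scores}

A \emph{task} $\alpha=(t,\ell,b)$ consists of a window $(t,\ell]$, with $0\le t\le\ell$, and a cap $b\ge1$. The \emph{score} of a strategy is
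\[
\min\big(b,\ 1+\text{number of hits in }(t,\ell]\big).
\]
Let $U_\alpha$ be the maximal conditional expected score given $\F_0$, over strategies informed at $0$. It is a function of $X_0$ with values in $[1,b]$. We write $\ell_\alpha$ and $b_\alpha$ for the end of the window and the cap.

\section{Proofs}\label{Sec:Proofs}

\subsection{Preliminary Properties}

The next lemma links the informed values to the original ones. It is proved in the Appendix.

\begin{lemma}\label{Lem:prelim}
For stationary chains with $k$ states:
\begin{itemize}
\item[(a)] $\Phi_n\to v_\infty$, and both $v_\infty$ and $\Psi_n$ are continuous in $(\pi,M)$;
\item[(b)] $s_1\le\Psi_n/n$ for every $n\geq 1$;
\item[(c)] $s_0\ge(1+F)/(4k)$.
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition \ref{Prop:construction}}

Put $N=R^{2D}$. We show that the chain of Example \ref{Ex} satisfies
\begin{equation}\label{eq:strict}
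v_\infty>\Big(1-\frac8{\sqrt B}\Big)^{D}\Big(1-\frac{4r}R\Big)
\qquad\text{and}\qquad \frac{\Psi_{NR}}{NR}<(4B)^DR^{3-D}.
\end{equation}
This suffices. Indeed, add transient states until there are $k$ states. This changes neither quantity, and the resulting matrix $M$ has a unique invariant distribution $\pi$. Replace each entry $M(i,j)$ by $(1-\eps)M(i,j)+\eps/k$. As $\eps\to0$, the invariant distribution tends to $\pi$, by uniqueness. By Lemma \ref{Lem:prelim}(a), inequalities \eqref{eq:strict} persist for small $\eps$, and Lemma \ref{Lem:prelim}(b) gives \eqref{eq:construction}.

\subsubsection{A Known Deadline}

By Lemma \ref{Lem:prelim}(a), we may assume that the deadline is distant and that the decision maker is informed at $0$. In particular, she knows when rounds begin.

To \emph{scan} a label $L$ in a round, she plays $(L,j,1^{j-1}0)$ at step $j\le3r$ and $(L,3r+1,1^{3r})$ at step $3r+1$, until a hit occurs. If the round has label $L$, one of these actions hits. After a hit the next state has at most two possible values, and one action identifies it. She continues in this way. After step $3r+1$ she therefore knows whether the round has label $L$, and if so she knows its word.

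Divide the rounds just before the round of the deadline into consecutive periods $D,D-1,\dots,1$, where period $d$ has $2R^d/\sqrt B$ rounds. Call period $d$ \emph{good} if:
\begin{itemize}
\item[(i)] it contains no round of level above $d$;
\item[(ii)] its first half contains a round of level $d$ whose new key has $\bar x_d=0$;
\item[(iii)] its second half contains a round of level $d$.
\end{itemize}
Since $\sum_{i>d}\lambda_i\le2R^{-d}$, condition (i) fails with probability at most $4/\sqrt B$. Each of (ii) and (iii) fails with probability at most
\[
(1-\lambda_dB/R)^{R^d/\sqrt B}\le e^{-\sqrt B/2}\le2/\sqrt B .
\]
Different periods involve independent draws, so all are good with probability at least $(1-8/\sqrt B)^D$.

Suppose that she knows $x_{>d}$ when period $d$ begins. She scans $(d,x_{>d},0)$ until she finds a round with this label. Its word tells her the new key $x_d$. From then on she scans the current label of level $d$, and updates $x_d$ whenever she finds it. If the period is good, $x_{>d}$ does not change, and she finds a round no later than the first round of level $d$ after the one in (ii). So she knows $x_d,\dots,x_D$ when the period ends.

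If all periods are good, she knows all keys when the round of the deadline begins, and she scans the label of level $1$. She hits at the deadline provided that this round has level $1$ and the deadline comes after step $3r+1$. These two events are independent of each other and of the periods. Their joint probability is at least
\[
\Big(1-\frac1R\Big)\Big(1-\frac{3r+1}R\Big)>1-\frac{4r}R.
\]
This proves the first inequality in \eqref{eq:strict}.

\subsubsection{An Unknown Deadline}

Apart from fewer than $R$ initial stages, stages $1,\dots,NR$ lie in $N$ full rounds, numbered $t=1,\dots,N$. Tell the decision maker the keys at the start of round $1$, and condition on everything up to that moment. Fix a pure strategy of actions and forecasts. We may assume that each of them names a state with the correct step number.

The \emph{plan} for round $t$ consists of the $R$ actions and $R$ forecasts that she makes if no hit occurs in that round. It is determined by her earlier signals. The plan defines a measure $\omega_t$ on labels: the $j$th action contributes $2^{-\min(j,2r)}$ to its label, and each forecast contributes $R^{-2}$ to its label. The total mass is at most $1+2/R$.

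Call a round \emph{caught} if, for some $j$, the $j$th planned action has the label of the round and agrees with its word in the first $\min(j,2r)$ bits. We use three facts.
\begin{itemize}
\item A round that is not caught contains no hit.
\item Being caught does not depend on the last $r$ bits of the word.
\item Given the past and the label $L$, round $t$ is caught with probability at most $\omega_t(L)$.
\end{itemize}

Let $a^d_t$ be the $\omega_t$-mass of the labels of level at most $d$ that agree with the keys $x_{>d}$ at the start of round $t$. Set
\[
\phi_d:=\frac1N\sum_{t=1}^NE\,a_t^d .
\]
This is the useful share of attention described in Example \ref{Ex}.

Fix $d\ge2$. Given $t$, let $u\in[1,t)$ be the last round of level at least $d$. Say that $t$ is \emph{hidden} if $u$ exists and no round of level at most $d$ among $u,\dots,t-1$ is caught. Otherwise $t$ is \emph{exposed}. A hidden $t$ is \emph{fresh} if $t-u-1\le R^d/(4B)$. By the assumption on $R$,
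\begin{equation}\label{eq:old}
P(t\text{ is hidden but not fresh})\le(1-\lambda_d)^{R^d/(4B)}\le e^{-R/(8B)}\le1/N .
\end{equation}

\begin{claim}\label{Claim:fresh}
Given that $t$ is fresh, and given $\omega_t$ and $x_{>d}$, each value of $(x_1,\dots,x_d)$ at the start of round $t$ has probability at most $2R^{-d}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{Claim:fresh}.]
Fix $u<t$ with $t-u-1\le R^d/(4B)$. Condition on all draws through the end of round $u$, except the bits that form the new keys $x_1,\dots,x_d$. Consider outcomes in which round $u$ either has level above $d$, or has level $d$ and is not caught. Condition also on the event that rounds $u+1,\dots,t-1$ have levels below $d$.

Under this conditioning, $x_{>d}$ and all signals through round $u$ are fixed. Hence so are the plans for rounds $u+1,\dots,t$, as long as none of the intervening rounds is caught. At the start of each of these rounds, $(x_1,\dots,x_d)$ is uniform. Independently of the keys, each intervening round has level $i<d$ with probability at most $\lambda_i/\lambda_1=R^{1-i}$. It therefore has any given label of level $i$ with probability at most
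\[
R^{1-i}\cdot BR^{-(d-i+1)}=BR^{-d}.
\]
Each plan has mass at most $2$, so some intervening round is caught with probability at most $(t-u-1)\cdot2BR^{-d}\le1/2$.

The complementary event is precisely that $t$ is fresh, and $\omega_t$ is constant on it. Conditioning the uniform vector $(x_1,\dots,x_d)$ on this event at most doubles each probability. Averaging over the conditioning proves the claim.
\end{proof}

\begin{claim}\label{Claim:rec}
For $2\le d\le D$ we have $\phi_{d-1}\le\frac{3B}R\phi_d+4R^{-D}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{Claim:rec}.]
A label of level below $d$ specifies all of $x_d$. So Claim \ref{Claim:fresh} and \eqref{eq:old} give
\begin{equation}\label{eq:hidden}
E[a_t^{d-1};\,t\text{ hidden}]\le\frac2RE\,a_t^d+\frac2N .
\end{equation}

For exposed rounds, we count changes of status. If $t$ is hidden and $t+1$ is exposed, then round $t$ is caught and has level at most $d$. Under the conditioning of Claim \ref{Claim:fresh}, a label of level $i\le d$ that agrees with $x_{>d}$ occurs in round $t$ with probability at most $\lambda_i\cdot2BR^{-(d-i+1)}=2B\lambda_d/R$. Using \eqref{eq:old}, the expected number of changes from hidden to exposed is at most $(2B\lambda_d/R)N\phi_d+1$. The number of opposite changes is larger by at most one.

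Let $q_t$ be the $\omega_t$-mass of the current label of level $d$. Given the past, round $t$ has level $d$ and is not caught with probability at least $\lambda_d(1-q_t)$. In that case $t+1$ is hidden. Therefore
\begin{equation}\label{eq:balance}
\lambda_d\sum_{t=1}^NE[1-q_t;\,t\text{ exposed}]\le\frac{2B\lambda_d}RN\phi_d+2 .
\end{equation}
Finally, $a_t^{d-1}+q_t\le a_t^d\le1+2/R$, which implies
\[
a_t^{d-1}\le(1-q_t)+(a_t^d-1)\le(1-q_t)+\frac2Ra_t^d .
\]
Combining this with \eqref{eq:hidden} and \eqref{eq:balance} yields
\[
\phi_{d-1}\le\frac{2B+4}R\phi_d+\frac2N+\frac2{N\lambda_d}.
\]
The claim follows, since $\lambda_d\ge R^{-D}$ and $N=R^{2D}$.
\end{proof}

We have $\phi_D\le2$. Claim \ref{Claim:rec} and downward induction give $\phi_d\le2(4B/R)^{D-d}$ for all $d$.

A forecast in round $t$ can be correct only if the round is caught or the corresponding planned forecast has the label $L$ of the round. The probability of this is at most
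\[
(1+R^2)\,E\,\omega_t(L)\le2R^2\sum_d\lambda_dE\,a_t^d .
\]
Averaging over stages,
\[
\frac{\Psi_{NR}}{NR}\le\frac1N+2R^2\sum_{d=1}^DR^{1-d}\phi_d
\le\frac1N+8(4B)^{D-1}R^{3-D}<(4B)^DR^{3-D}.
\]
This proves \eqref{eq:strict} and the proposition. \qed

\subsection{Proof of Proposition \ref{Prop:tracking}}

Fix a horizon $n_0$ and an optimal pure strategy for it, and put $p=v_{n_0}$. We show that
\begin{equation}\label{eq:goal}
1+F\ge e^{-20}B^{D-1}p^{3B+1}.
\end{equation}
The proposition then follows from Lemma \ref{Lem:prelim}(c) by letting $n_0\to\infty$.

Set $A=B^D$. Inequality \eqref{eq:goal} is immediate if $F>A$ or $p<1/A$. So we assume
\[
F\le A\qquad\text{and}\qquad p\ge1/A .
\]
Define the time scales $g_d=A^{60d}$ for $0\le d\le D+1$. By assumption, $g_{D+1}\le k$.

For each $n\in\mathbb Z$, let \emph{agent $n$} play the fixed strategy in stages $(n-n_0,n]$. Let $W$ be the indicator that agent $0$ hits at stage $0$. Thus $W(n)$ indicates that agent $n$ hits at stage $n$, and $EW=p$. Let $Q=P(\,\cdot\mid W=1)$.

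\subsubsection{Two Consequences of the Scarcity of Hits}

First, a successful agent almost always has a hit at each time scale. For $1\le d\le D$, let $H_d$ be the event that agent $0$ has a hit in $(-g_d,-g_{d-1}]$.

\begin{lemma}\label{Lem:silence}
$P(\{W=1\}\setminus H_d)\le A^{-59}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem:silence}.]
Write $g=g_{d-1}$, and consider a decision maker informed at $0$. For each $n=g,2g,\dots,A^{60}g$, she imitates agent $n$ in stages $(n-g,n]$, pretending that the agent had no hit in $(0,n-g]$. She hits at $n$ whenever agent $n$ succeeds with no hit in $(n-g_d,n-g]$. Hence $A^{60}P(\{W=1\}\setminus H_d)\le F\le A$.
\end{proof}

Second, a suitably placed pause costs almost nothing.

\begin{definition}
A task $\alpha=(t,\ell,b)$ is \emph{$g$-tolerant} if $t\ge g$ and there is a strategy, informed at $-g$ and idle in $(-g,g]$, whose score $Y_\alpha$ satisfies
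\[
E\,\big|E[Y_\alpha\mid\F_u]-U_\alpha\big|\le3A^{-11}\qquad\text{for all }u\in[-g,0].
\]
\end{definition}

The \emph{empty task} $(g,g,1)$ is $g$-tolerant, since its score is always $1$.

\begin{lemma}\label{Lem:pause}
Let $1\le g\le g_D$, $1\le b\le A$, and $\Delta\ge0$. There is $t\in[g,\,2A^{37}g-g]$ such that the task $(t,t+\Delta,b)$ is $g$-tolerant.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem:pause}.]
Consider the task $(0,\Delta,b)$. For $u\le0$, let $V_u\in[1,A]$ be the maximal conditional expected score given $\F_u$, over strategies informed at $u$. A decision maker who is informed later can continue any such strategy. So for $u\le u'\le0$ we have $V_u\le E[V_{u'}\mid\F_u]$, and consequently
\[
E(V_{u'}-V_u)^2\le EV_{u'}^2-EV_u^2 .
\]
Split $[-2A^{37}g,0]$ into $A^{24}$ intervals of length $2A^{13}g$. On one of them, say $[u_0,u_1]$, the non-decreasing quantity $EV_u^2$ grows by at most $A^{-22}$. Thus
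\begin{equation}\label{eq:flat}
E|V_u-V_{u'}|\le A^{-11}\qquad\text{for }u,u'\in[u_0,u_1].
\end{equation}

An optimal strategy informed at $u_0$ has at most $F\le A$ expected hits in $(u_0,u_1]$. Split this interval into $A^{13}$ intervals of length $2g$. One of them, say $(-t-g,-t+g]$, contains a hit with probability at most $A^{-12}$. Modify the strategy so that it is idle there and continues as if those signals had been negative. Its score $Y$ satisfies $EY\ge EV_{u_0}-A^{-11}$.

For $u\in[-t-g,-t]$ we have $E[Y\mid\F_u]\le V_u$. Hence, by \eqref{eq:flat},
\[
E\,\big|E[Y\mid\F_u]-V_{-t}\big|\le(EV_u-EY)+E|V_u-V_{-t}|\le3A^{-11}.
\]
A decision maker informed at $-t-g$ can carry out the rest of the modified strategy. Shifting time by $t$ proves the lemma.
\end{proof}

\subsubsection{Choosing the Next Deadline}

For $h\ge1$ define
\[
f_h:=P(W=1\mid\F_{-h})+A^{-2},\qquad J(h):=-E_Q\log f_h .
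\]
Then $-pJ(h)$ is the expectation of the convex function $x\log(x+A^{-2})$ at $x=P(W=1\mid\F_{-h})$. By Jensen's inequality, $J$ is non-decreasing and takes values between $-\log(1+A^{-2})$ and $-\log(p+A^{-2})$. In particular,
\begin{equation}\label{eq:J}
0\le J(h')-J(h)\le\log(1/p)\qquad\text{for }h\le h'.
\end{equation}

The decision maker will favor deadlines whose agents look likely to succeed. Given $h$ and $\eps\in(0,1/A]$, define random weights
\[
\nu_n:=\eps f_h(n)\exp\Big(-\eps\sum_{u=1}^nf_h(u)\Big),\qquad n\ge1 .
\]
The weight $\nu_n$ is $\F_0$-measurable when $n\le h$. Using $A^{-2}\le f_h\le2$ and comparing sums with the integral of $e^{-x}$, we get
\begin{equation}\label{eq:nu}
\nu_n\le2\eps\qquad\text{and}\qquad\sum_{n>m}\nu_n\le\exp(-\eps A^{-2}m)\quad\text{for }m\ge0 .
\end{equation}

\begin{lemma}\label{Lem:select}
Let $Z\ge1$ be a bounded function of the trajectory, and let $S=\sum_{n\ge1}\nu_nW(n)Z(n)$. Then
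\[
E_Q\log S\ge E_Q\log Z-J(h)-3/A .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem:select}.]
Let $0<T_1<T_2<\cdots$ be the positive times $n$ with $W(n)=1$. They are finite $Q$-almost surely, by Poincar\'e recurrence. The shift by $T_1$ is the induced transformation on $\{W=1\}$, so it preserves $Q$ \cite{Kakutani}. The same is then true of the shift by each $T_m$. As in Kac's argument,
\[
E\Big[W\sum_{u=1}^{T_1}f_h(u)\Big]
=\sum_{u\ge1}E\big[f_h;\ W(-u)=1,\ W(j)=0\text{ for }-u<j<0\big]\le Ef_h ,
\]
because the events in the sum are disjoint. Since $Ef_h/p=1+A^{-2}/p\le1+1/A$, we obtain
\[
E_Q\sum_{u=1}^{T_m}f_h(u)\le m(1+1/A).
\]

Let $\mu_m=(1-e^{-\eps})e^{-\eps(m-1)}$ for $m\ge1$. This probability distribution has mean $\bar m\le2/\eps$, and $\mu_m\le\eps e^{-\eps(m-1)}$. Write $S=\sum_m\mu_m\cdot\nu_{T_m}Z(T_m)/\mu_m$. By concavity of the logarithm,
\[
\log S\ge\sum_{m\ge1}\mu_m\Big[\log Z(T_m)+\log f_h(T_m)-\eps\sum_{u=1}^{T_m}f_h(u)+\eps(m-1)\Big].
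\]
Taking expectations gives $E_Q\log S\ge E_Q\log Z-J(h)-\eps\bar m/A-\eps$, as required.
\end{proof}

\subsubsection{Nesting the Tasks}

Measure a task by the geometric mean of its value,
\[
G_\alpha:=\exp(E_Q\log U_\alpha).
\]
For $2\le d\le D$, put $\Lambda_d:=J(g_{d+1})-J(g_{d-2})+20/A$, which is positive. The key lemma performs one task during the pause of another. Its cost is an increment of $J$, and such increments telescope.

\begin{lemma}\label{Lem:nest}
Let $2\le d\le D$. Let $\alpha$ be a $g_{d-1}$-tolerant task with $\ell_\alpha\le g_d$, let $\beta$ be a $g_d$-tolerant task, and suppose that $b_\alpha+b_\beta\le A$. There is a $g_d$-tolerant task $\gamma$ with
\[
b_\gamma=b_\alpha+b_\beta,\qquad\ell_\gamma\le\ell_\beta+4A^{49}g_d,\qquad G_\gamma\ge e^{-\Lambda_d}(G_\alpha+G_\beta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem:nest}.]
Put $n_1=2A^{37}g_d$ and $n_2=A^{12}n_1$. Lemma \ref{Lem:pause} provides a $g_d$-tolerant task
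\[
\gamma=(t,\ t+n_2+\ell_\beta,\ b_\alpha+b_\beta)\qquad\text{with }t\le n_1-g_d .
\]
It remains to bound $G_\gamma$.

\medskip\noindent\emph{Step 1: A strategy for each deadline.}
Fix $n\in(n_1,n_2]$. The window of $\gamma$ contains $(n-g_d,n+\ell_\beta]$. A decision maker informed at $0$ plays as follows.
\begin{itemize}
\item In stages $(0,n]$ she imitates agent $n$.
\item Suppose that she has a hit in $(n-g_{d-1},n-g_{d-2}]$, the first being at $\tau$. In stages $(n+g_{d-1},n+\ell_\alpha]$ she uses the decision tree that maximizes the expected score of $\alpha$, shifted by $n$, given $(\tau,X_\tau)$.
\item Suppose that she has a hit in $(n-g_d,n-g_{d-1}]$, the first being at $\tau'$. In stages $(n+g_d,n+\ell_\beta]$ she does the same for $\beta$, given $(\tau',X_{\tau'})$.
\end{itemize}
A decision tree here uses only the signals of its own stages. The three sets of stages are disjoint, since $\ell_\alpha\le g_d$. The hits at $\tau$ and $\tau'$ are distinct, and they account for the constant $1$ in the scores of $\alpha$ and $\beta$. So her score in $\gamma$ is at least the sum of her scores in those of the two shifted tasks that she attempts.

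Given $\F_\tau$, the tolerant strategy for $\alpha$, shifted by $n$, is one fixed decision tree for the stages $(n+g_{d-1},n+\ell_\alpha]$. By the strong Markov property, her own tree is optimal given $\F_\tau$. It therefore earns at least $E[Y_\alpha(n)\mid\F_\tau]$. The same holds for $\beta$ and $\tau'$. Hence
\[
U_\gamma\ge E\big[(\one_{H_{d-1}}Y_\alpha+\one_{H_d}Y_\beta)(n)\ \big|\ \F_0\big].
\]

Write $g=g_{d-2}$, $y_\alpha=E[Y_\alpha\mid\F_{-g}]$, and $y_\beta=E[Y_\beta\mid\F_{-g}]$. Define
\[
Z':=\frac{\one_{H_{d-1}}y_\alpha+\one_{H_d}y_\beta}{f_g},\qquad Z:=\frac{U_\alpha+U_\beta}{f_g}.
\]
The events $H_{d-1}$ and $H_d$ belong to $\F_{-g}$, and $E[W\mid\F_{-g}]\le f_g$. Thus
\[
E[WZ'\mid\F_{-g}]\le E[\one_{H_{d-1}}Y_\alpha+\one_{H_d}Y_\beta\mid\F_{-g}].
\]
Shifting by $n\ge g$, we conclude that
\begin{equation}\label{eq:step1}
U_\gamma\ge E[W(n)Z'(n)\mid\F_0]\qquad\text{for all }n\in(n_1,n_2].
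\end{equation}

\medskip\noindent\emph{Step 2: Averaging over deadlines.}
Use the weights $\nu_n$ with $h=g_{d+1}$ and $\eps=A^{-5}/n_1$, and set
\[
S=\sum_{n\ge1}\nu_nW(n)Z(n),\qquad S'=\sum_{n_1<n\le n_2}\nu_nW(n)Z'(n).
\]
The weights in $S'$ are $\F_0$-measurable, because $n_2\le h$, and their sum is at most $1$. So \eqref{eq:step1} gives $U_\gamma\ge E[S'\mid\F_0]$.

We have $1\le Z\le A^3$. By \eqref{eq:nu}, the weights outside $(n_1,n_2]$ sum to at most $2A^{-5}+e^{-A^5}\le3A^{-5}$. By tolerance and Lemma \ref{Lem:silence},
\[
E\big[W|Z-Z'|\big]\le A^2\big(6A^{-11}+2A\cdot A^{-59}\big)\le7A^{-9}.
\]
Since $\nu_n\le2\eps$ and $\eps n_2=A^7$,
\[
E|S-S'|\le3A^{-5}\cdot A^3+2A^7\cdot7A^{-9}=17A^{-2}.
\]

\medskip\noindent\emph{Step 3: Taking logarithms.}
Step 2 gives $E[S\mid\F_0]\le U_\gamma+E[\,|S-S'|\mid\F_0]$. Since $W$ is $\F_0$-measurable and $U_\gamma\ge1$, Jensen's inequality yields
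\[
E_Q\log S\le E_Q\log E[S\mid\F_0]\le E_Q\log U_\gamma+\frac{E|S-S'|}p\le\log G_\gamma+\frac{17}A .
\]
On the other hand, Lemma \ref{Lem:select} gives
\[
E_Q\log S\ge E_Q\log(U_\alpha+U_\beta)+J(g_{d-2})-J(g_{d+1})-\frac3A .
\]
Finally, $E_Q\log(U_\alpha+U_\beta)\ge\log(G_\alpha+G_\beta)$, by convexity of $(x,y)\mapsto\log(e^x+e^y)$. The lemma follows.
\end{proof}

We now construct, for $d=1,\dots,D$, a $g_d$-tolerant task $\alpha_d$ with cap $1+B+\dots+B^{d-1}\le A$ and with $\ell_{\alpha_d}\le g_{d+1}$. Let $\alpha_1$ be the empty task $(g_1,g_1,1)$, so that $G_{\alpha_1}=1$.

For $d\ge2$, start with $\beta=(g_d,g_d,1)$ and apply Lemma \ref{Lem:nest} $B$ times. Each time take $\alpha=\alpha_{d-1}$ and replace $\beta$ by the resulting $\gamma$. Call the final task $\alpha_d$. Its cap is as claimed, its window ends by $g_d+4BA^{49}g_d\le g_{d+1}$, and
\[
G_{\alpha_d}\ge Be^{-B\Lambda_d}G_{\alpha_{d-1}} .
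\]
By \eqref{eq:J}, $\sum_{d=2}^D\Lambda_d\le3\log(1/p)+20D/A$. Since $BD\le A$, we obtain
\[
G_{\alpha_D}\ge e^{-20}B^{D-1}p^{3B}.
\]
The window of $\alpha_D$ lies in $(0,k]$, so
\[
G_{\alpha_D}\le E_QU_{\alpha_D}\le\frac{EU_{\alpha_D}}p\le\frac{1+F}p .
\]
This proves \eqref{eq:goal} and the proposition. \qed

\subsection{Proof of Theorem \ref{Thm1}}

For the upper bound, apply Proposition \ref{Prop:tracking} with $B=2$ and $D=\lfloor\sqrt{\log_2k}/10\rfloor$. Since $ks_0\ge1$,
\[
(ks_0)^7\ge ks_0\ge e^{-22}2^{D-1}v_\infty^7 .
\]
Hence $v_\infty/s_w\le v_\infty/s_0\le e^{22/7}2^{-(D-1)/7}k$.

For the lower bound, apply Proposition \ref{Prop:construction} with $B=256$, $r=\lceil\sqrt{\log k}\rceil$, and $D=\lfloor\log_Rk\rfloor-4$. Its assumptions hold for large $k$. Since $k<R^{D+5}$,
\begin{equation}\label{eq:ks1}
ks_1\le R^8(4B)^D ,
\end{equation}
while $v_\infty\ge2^{-D-1}$. Both $r$ and $D$ are $O(\sqrt{\log k})$. The bound follows, because $s_w\le(w+1)s_1$ by Proposition \ref{Prop:basic}. \qed

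\subsection{Proof of Theorem \ref{Thm2}}

For (a), apply Proposition \ref{Prop:tracking} with $B=\lceil\sqrt{\log k}\rceil$ and $D=\lfloor\sqrt{\log_Bk}/10\rfloor$. Then
\[
\log(ks_0)\ge(D-1)\log B-(3B+1)\log(1/p)-22 .
\]
The first term is of order $\sqrt{\log k\log\log k}$. For fixed $p$, the others are $O(\sqrt{\log k})$.

For (b), let $B$ be the least power of $4$ that exceeds $(\log k)^4$, let $r=\lceil\sqrt{\log k\log\log k}\rceil$, and let $D=\lfloor\log_Rk\rfloor-4$. Then $D=O(\sqrt{\log k/\log\log k})$. For large $k$, Proposition \ref{Prop:construction} applies and gives
\[
v_\infty\ge1-\frac{8D}{\sqrt B}-\frac{4r}R\ge1-\frac1{\log k}.
\]
Inequality \eqref{eq:ks1} holds again, and yields $\log(ks_1)=O(\sqrt{\log k\log\log k})$. \qed

\section{Discussion and Open Problems}\label{Sec:Disc}

Our bounds match up to the constants in the exponents, which we have not tried to optimize. Two further directions seem natural.

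\begin{itemize}
\item \textit{Structured chains.} Example \ref{Ex} is far from reversible: its words are built one bit at a time, while its lower keys are erased all at once.
\begin{question}
What is the deadline premium of reversible chains with $k$ states?
\end{question}

\item \textit{Other utilities.} The proof of Proposition \ref{Prop:tracking} uses the fact that the event which pays the decision maker is also the event which informs her. For a general non-negative utility $u(X_\theta,\xi_\theta)$, a uniformly random action still bounds the premium by $k$, but our improvement does not apply.
\begin{question}
Can the deadline premium be of order $k$ for general non-negative utilities?
\end{question}
\end{itemize}

\appendix
\section{Additional Proofs}

\subsection{Proof of Proposition \ref{Prop:basic}}

Always naming a most likely state gives $s_0\ge1/k$. Earlier notice can be ignored, so $s_w$ is non-decreasing in $w$. Given $\theta$, any strategy succeeds with probability at most $v_\theta\le v_\infty$. When $\theta\ge w$, starting an optimal $w$-stage strategy at the announcement yields $v_w$, by stationarity. Hence $v_w\le s_w\le v_\infty$.

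For the last inequality, fix a pure strategy with notice $w$. Before the announcement it follows a routine that does not depend on $\theta$. For $\theta\ge w$ and $1\le j\le w$, let $\zeta_{\theta,j}$ be the action it takes at stage $\theta-w+j$ if there has been no hit since the announcement. A hit at $\theta$ implies that $\zeta_{\theta,j}=X_{\theta-w+j}$ for some $j$, as we see by considering the first hit after the announcement.

For fixed $j$, the variables $\zeta_{\theta,j}$ are predictions for distinct stages, and they use only earlier signals of the routine. They are therefore available with notice $1$, and the expected number of correct ones is at most $ns_{1,n}$. Thus $s_{w,n}\le ws_{1,n}+w/n$. \qed

\subsection{Proof of Lemma \ref{Lem:prelim}}

(a) The proof of \cite[Theorem 1]{SS} establishes $0\le\Phi_n-v_n\le(1-1/k)^{n-1}$, so $\Phi_n\to v_\infty$. Each of $v_n$ and $\Psi_n$ is a maximum of finitely many polynomials in $(\pi,M)$, and is therefore continuous. By \eqref{eq:SS}, $v_\infty$ is a uniform limit of the $v_n$.

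(b) A strategy with notice $1$ is a routine of actions together with one forecast per stage. Divide time into blocks of length $n$, and inform the decision maker at the start of each block. By stationarity, she makes at most $\Psi_n$ correct forecasts per block in expectation.

(c) Divide time into blocks of length $2k$. In each block, choose actions uniformly at random until the first hit. Given the whole trajectory, these actions hit independently with probability $1/k$. So the time of the first hit is independent of the chain, and it falls in the first $k$ stages with probability at least $1/2$. In that case the revealed state has distribution $\pi$, and optimal informed play gives $F$ further hits in expectation in the next $k$ stages. Each block thus yields at least $(1+F)/2$ expected hits. At any finite horizon, some pure strategy does at least as well as this randomized one. \qed

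\end{document}
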